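# Priced Screening: Optimal Block-Sparse Masks for Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-sparse solvers for entropic optimal transport (EOT) skip the tiles of the plan that carry little mass. FlashSinkhorn 2 certifies each skipped tile, but it does not bound the number of tiles kept, and it tests every pair of blocks to find them. We determine the worst-case size of a mask and construct a mask of that size in near-linear time. The results hold in every fixed dimension $d$, for every $C^2$ cost with invertible mixed Hessian, and for arbitrary point clouds in the unit cube, weights and potentials. On cells of side $h$, retaining a $1-\delta$ fraction of every row and every column takes

$$\Theta\Big(h^{-2d}\min\big\{1,\;h+\sqrt{\varepsilon\log(1/\delta)}\big\}^d\Big)$$

tiles in the worst case, whatever the number of points. Our rule, **priced screening**, is also competitive on each input: it keeps at most twice as many tiles as the smallest mask with tolerance $\delta/4$. For analytic costs in this class, the same construction evaluates all $n+m$ marginals to relative error $\delta$ in time $\tilde O(n+m+\varepsilon^{-d/2})$.

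## 1 Introduction

Entropic regularization turns optimal transport into a matrix scaling problem, which Sinkhorn's algorithm solves by normalizing rows and columns in turn (Cuturi, 2013). For clouds of $n$ and $m$ points, a direct normalization reads $nm$ entries. Large-scale solvers therefore work on a *mask*, a list of the tiles of the matrix that matter at the current potentials (Schmitzer, 2019; Feydy et al., 2019). FlashSinkhorn 2 (FS2) reaches $10^8$ points in this way (Ye et al., 2026). Its main theorem gives a threshold below which one tile contributes little to each of its rows and columns.

That theorem leaves three questions. First, it does not say how many tiles remain. During a solve the potentials are not optimal and the weights may be very uneven, so regularity theory for transport maps does not supply a count. Second, it does not compare the mask with the smallest one of similar accuracy. Third, the search behind it scans all $nm/B^2$ pairs of $B$-point blocks, and Ye et al. name a sub-quadratic search as a requirement for larger problems.

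We answer these questions for masks on cubical cells and for all smooth costs with invertible mixed Hessian. We attach a convex set to each row, group the rows whose sets overlap deeply, and bound the total volume of one set per group. The volume bound controls both the size of the mask and the cost of finding it. We prove the following.

- **Sharp mask size.** A mask with $O(T)$ tiles, where $T$ is the expression in the abstract, loses at most a $\delta$ fraction of each row and column over all omitted tiles together. The bound has no factor of $\log n$ or $\log(1/\varepsilon)$, and it is attained for every cost in the class.

- **Near-linear, competitive search.** A deterministic algorithm finds such a mask in time $\tilde O(n+m+T)$, however the points cluster. With $\tilde O(\varepsilon^{-d/2})$ further time, its size is within a factor of two of the optimum at tolerance $\delta/4$.

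- **Fast half-steps for general costs.** The same groups give both marginals, and hence both half-steps and a deterministic residual check. The exponent $d/2$ of $1/\varepsilon$ in the running time is optimal for $C^2$ costs accessed by evaluation.

## 2 Background and Related Work

### 2.1 Entropic OT and Masks

Let $x_1,\dots,x_n$ and $y_1,\dots,y_m$ lie in $[0,1]^d$, with positive probability weights $a$ and $b$. A cost $c$, a regularization $\varepsilon>0$ and any finite potentials $f,g$ define the plan and its row distributions

$$P_{ij}=a_ib_j\,e^{(f_i+g_j-c(x_i,y_j))/\varepsilon},\qquad \pi_i(j)=P_{ij}/(P\mathbf 1)_i .$$

The row half-step replaces $f_i$ by $f_i-\varepsilon\log((P\mathbf 1)_i/a_i)$, and the column half-step is symmetric.

We call $c$ *nondegenerate* if it is $C^2$ near $[0,1]^{2d}$ and $\nabla^2_{xy}c$ is invertible on that cube. Examples are $\|x-y\|^2$, $\sqrt{1+\|x-y\|^2}$, and $\|F(x)-G(y)\|^2$ for $C^2$ local diffeomorphisms $F,G$.

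A *dyadic* length is one of $1,\frac12,\frac14,\dots$. For dyadic $h$ we partition the unit cube into *cells* of side $h$. A *tile* is a pair $(I,J)$ of a source cell and a target cell. A set of tiles is a **$\delta$-mask** if, in every row and every column of $P$, the entries outside these tiles hold at most a $\delta$ fraction of the sum. Let $\mathrm{OPT}(\delta)$ be the least size of a $\delta$-mask, and put

$$\rho=\min\big\{1,\;h+\sqrt{\varepsilon\log(1/\delta)}\big\},\qquad T=\rho^d\,h^{-2d}.$$

Constants depend only on $d$ and $c$. Running times count real arithmetic operations, exponentials, logarithms, and evaluations of $c$ and $\nabla c$. The notation $\tilde O$ hides powers of $\log(nm/\delta)$, of $\log(2+1/\varepsilon)$, and of the number of dyadic scales in use.

### 2.2 Truncated Sinkhorn and Related Approaches

Schmitzer (2019) truncates the kernel at the current potentials, bounds the effect on the duality gap, and locates the surviving entries by descending a cell hierarchy. Feydy et al. (2019) select cell pairs on the GPU with a test at the centroids. Theorem 1 of Ye et al. (2026) considers blocks $I,J$ of masses $a_I,b_J$ with

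$$\max_{i\in I,\,j\in J}\frac{f_i+g_j-c(x_i,y_j)}{\varepsilon}\le\log\frac{\delta_{\rm rel}}{\max(a_I,b_J)}.$$

It concludes that this tile adds at most $\delta_{\rm rel}a_i$ to row $i$ and at most $\delta_{\rm rel}b_j$ to column $j$. Suppose that no marginal exceeds its prescribed value by more than a factor $\kappa$. Then a $(\delta_{\rm rel}/\kappa)$-mask gives the same conclusion for the union of all omitted tiles, and $\kappa$ enters our bounds only through a logarithm. We know of no earlier sharp bound on mask size for arbitrary weights and potentials.

### 2.3 Additional Related Work

The closest result on concentration is due to Carlier et al. (2023). Following McCann et al. (2012), they use the parametrization of Minty (1962) to show that, for nondegenerate costs, the duality gap grows quadratically in $d$ directions. Lemma 2(b) below is a form of their argument. Combined with an entrywise threshold, it would give a tile count with $\log(nm/\delta)$ in place of $\log(1/\delta)$, but no search procedure. González-Sanz et al. (2026) study the support of the optimal plan under regularizers that make it exactly sparse.

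The closest algorithmic results concern attention. A squared-Euclidean half-step is an exponential sum of inner products in dimension $d+1$. Improving on Gupta et al. (2025), Huang and Chen (2026) evaluate such sums in expected time $\tilde O(n+m+(nm)^{k/(k+1)})$ with $k=\lceil d/2\rceil$. Their method needs bilinear scores and does not address the number of cell pairs in a mask. For that cost and very small $\varepsilon$, it is faster than our Theorem 2. Berman (2020) obtains near-linear iterations on the torus and the sphere from fast transforms that use the symmetry of the kernel.

Several of our tools adapt known ideas. The grouping follows the packing of Macbeath regions (Ewald et al., 1970; Bárány and Larman, 1988). Arya et al. (2017) build such regions hierarchically, and Arya et al. (2022) count them by volumes in the polar body. The prices are a multiplicative-weights scheme in the spirit of Young (2001). The interpolation in Theorem 2 comes from butterfly algorithms for oscillatory kernels (Candès et al., 2009).

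## 3 Priced Screening: Algorithm and Analysis

Two facts drive the method. First, a single row may need many tiles, but the rows fall into groups whose lists of tiles are short in total. These groups can be refined from coarse to fine, and they yield a small network that reproduces the significant entries (Section 3.1). Second, once the network has estimated each group's mass in each tile, a threshold with one price per group selects a nearly smallest mask (Section 3.2). Algorithm 1 lists the steps, and Appendix A contains the proofs.

> **Algorithm 1: Priced screening**
>
> **Input:** clouds, weights, potentials, $\varepsilon$, tolerance $\delta$, cell side $h$. **Output:** a $\delta$-mask.
>
> 1. Set $L=\log(100nm/\delta)$. Let $r$ be the least dyadic length with $r^2\ge\varepsilon L$, or $r=1$ if there is none.
> 2. Build the network of Proposition 1 at scale $r$, once for the rows and once for the columns. Use the least $k$ for which $r/k\le h$ and the bound on the path error is at most $\varepsilon/100$.
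> 3. With one log-sum-exp pass through each network, compute the distribution $M_\ell$ over tiles of each subgroup $\ell=1,\dots,N$ of rows or columns.
> 4. Set all prices to $\lambda_\ell=1/(2N)$. Admit a tile $e$ as soon as $\sum_\ell\lambda_\ell M_\ell(e)\ge1$.
> 5. For each $\ell$ in turn, double $\lambda_\ell$ until $M_\ell$ has mass at most $0.9\,\delta$ outside the admitted tiles.
> 6. Return the admitted tiles.

### 3.1 Coarse Networks

Replacing a cell by its centroid causes a first-order error in the cost. Removing a common linear term makes the error second order, but only if the cost gradients of the relevant targets are close. We therefore use groups that are thin in the directions in which those gradients spread. Splitting each group and each cell into $k$ parts per direction gives *subgroups* and *subcells*, which form the layers

$$\text{target}\to\text{target subgroup}\to\text{pair of subcells}\to\text{source subgroup}\to\text{source}.$$

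**Proposition 1.** *Let $c$ be nondegenerate, $r$ dyadic and $k$ a power of two. For any clouds, weights and potentials, a weighted network with these layers and $O(n+m+k^{2d}r^{-d})$ edges can be built deterministically in time $\tilde O(n+m+k^{2d}r^{-d})$, with the following properties.*

1. *At most one path joins target $j$ to source $i$, and its weight is $-c(x_i,y_j)+O(r^2/k)$.*
2. *If no path joins them, then $\pi_i(j)\le e^{-r^2/\varepsilon}$. For $r=1$, every pair is joined.*

Appendix A.3 proves this by induction on the scale. Max-plus passes through the network at scale $r$ determine the groups at scale $r/2$. We rebuild the shape of each group from all coarser scales at once, which prevents a constant loss per scale from accumulating.

### 3.2 Sparse Masks

Our main result bounds the size of the mask, the time to find it, and its distance from the best mask for the given input.

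**Theorem 1.** *Let $c$ be nondegenerate, $h$ dyadic, $\varepsilon>0$ and $0<\delta\le1/2$.*

*(i) For all clouds, weights and potentials, a $\delta$-mask with $O(T)$ tiles exists and can be found deterministically in time $\tilde O(n+m+T)$.*

*(ii) On every such input, Algorithm 1 returns a $\delta$-mask with at most $2\,\mathrm{OPT}(\delta/4)$ tiles in time $\tilde O(n+m+T+\varepsilon^{-d/2})$.*

*(iii) There is $\delta_0=\delta_0(d,c)>0$ such that, for all $h$, all $\varepsilon\le1$ and all $\delta\le\delta_0$, some EOT problem has $\mathrm{OPT}(\delta)=\Omega(T)$ at its optimal potentials.*

The proof appears in Appendix A.5. For the count, we enclose most of the cost gradients of each row in a box and show that boxes of bounded total volume serve all the rows. When $h^2\ge\varepsilon\log(1/\delta)$, the result is $O(h^{-d})$ tiles, a constant number per cell on average.

Part (ii) rests on the following selection rule, which uses no geometry and applies to any partition.

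**Proposition 2.** *Let $M_1,\dots,M_N$ be probability vectors on a set of tiles, with $Z$ nonzero entries in all, and let $0<\eta<1$. Run steps 4–6 of Algorithm 1 with $\eta$ in place of $0.9\,\delta$. They take time $O(Z\log(2Z/\eta))$ and return a set $\mathcal A$ outside which every $M_\ell$ has mass at most $\eta$. If every $M_\ell$ has mass at most $\eta/3$ outside a set $\mathcal A^*$, then $|\mathcal A|\le2|\mathcal A^*|$.*

Appendix A.4 proves this by charging each price increase to the tiles of $\mathcal A^*$ that are not yet admitted.

### 3.3 Sinkhorn Half-Steps

A small mask can still hold many point pairs when the points crowd into a few cells. The network avoids enumerating them.

**Theorem 2.** *Let $c$ be nondegenerate, $0<\varepsilon\le1$ and $0<\delta\le1/2$.*

*(i) For all clouds, weights and potentials, every entry of $P\mathbf 1$ and $P^\top\mathbf 1$ can be computed deterministically to relative error $\delta$ in total time $\tilde O(n+m+\varepsilon^{-d/2}\delta^{-2d})$.*

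*(ii) If $c$ is real-analytic near $[0,1]^{2d}$, the time is $\tilde O(n+m+\varepsilon^{-d/2})$.*

*(iii) For small $\varepsilon$, a deterministic algorithm that solves this task for every cost within $C^2$ distance $1$ of $\|x-y\|^2$ must evaluate the cost or its gradient $\Omega((\varepsilon\log(1/\varepsilon))^{-d/2})$ times, even when $nm=O(\varepsilon^{-d/2})$.*

The proof appears in Appendix A.6. These marginals give both half-steps to additive error $O(\varepsilon\delta)$. They also give the residuals $\|P\mathbf 1-a\|_1$ and $\|P^\top\mathbf 1-b\|_1$ to within $\delta\sum_{ij}P_{ij}$, without sampling.

## 4 Consequences

**Morton blocks.** Suppose that each cell holds at most $B$ points of each cloud. A cell is an interval of the Morton order, so it meets at most two of the $B$-point blocks used by FS2. Theorem 1 then gives a mask of $O(T)$ block pairs. If also $n=m=\Theta(Bh^{-d})$ and $\varepsilon\log(1/\delta)\le h^2$, it has $O(n/B)$ block pairs and is found in time $\tilde O(n)$. The box screen of FS2 makes $n^2/B^2$ tests on the same input.

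**Exact $c$-transforms.** The construction in Appendix A.3 accepts arbitrary numbers on the targets and covers every pair that attains a row maximum. Let $n=m$, and suppose that cells of side about $n^{-1/d}$ hold $O(1)$ points. Only $O(n)$ pairs are then covered, so all the values $\min_j[c(x_i,y_j)-g_j]$ are computed exactly in time $\tilde O(n)$. Unlike the fast Legendre transform (Lucet, 1997), this needs neither a product grid nor a separable cost.

**Periodic and power costs.** Two common families fall outside the nondegenerate class but reduce to it. Appendix B gives the reductions.

**Proposition 3.** *Theorem 1(i) holds for the minimum of a fixed number of nondegenerate costs, and hence for the squared distance on a periodic box. For $c=\|x-y\|^p$ with fixed $p>0$, $p\ne1$, it holds with $T$ replaced by*

$$h^{-d}\log(2/h)+h^{-2d}\big(\varepsilon\log(1/\delta)\big)^{d/\max(p,2)} .$$

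## 5 Conclusion and Limitations

For nondegenerate costs, the smallest mask that preserves every row and column has $\Theta(T)$ tiles in the worst case, and a mask of this size can be found in near-linear time. Neither statement needs converged potentials or regular marginals.

The constants grow at least exponentially with $d$, and the analysis assumes real arithmetic. We report no experiments and claim no speedup over FS2 on a GPU. The size bound counts pairs of cubical cells and transfers to blocks of fixed cardinality only under an occupancy condition such as that of Section 4. The cost $\|x-y\|$ is not covered, and we do not bound the number of Sinkhorn iterations.

### AI use statement

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## Appendix A. Proofs for Section 3

### A.1 Boxes and Sections

The letter $C$ denotes a constant that may change from line to line, and $\mathbb B$ is the closed unit ball. We write $x_I,y_J$ for cell centers. A *box* is a full-dimensional parallelepiped $Q=o+Q^\circ$ with center $o$, and $\alpha Q$ means $o+\alpha Q^\circ$.

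Fix $\Lambda\ge\sup\|\nabla^2c\|$ and set

$$s(x,y)=-c(x,y)+\tfrac{\Lambda+1}{2}\big(\|x\|^2+\|y\|^2\big),\qquad s_{ij}=s(x_i,y_j),\qquad z=\nabla_xs .$$

Then $\mathrm{Id}\preceq\nabla^2_{xx}s\preceq C\,\mathrm{Id}$, and $z$ is bounded. Choose $C_1\ge1$ so that $z$ varies by at most $C_1r$ on every tile of side $r$. With $\psi_j=g_j+\varepsilon\log b_j-\frac{\Lambda+1}2\|y_j\|^2$, we have $\pi_i(j)\propto e^{(\psi_j+s_{ij})/\varepsilon}$. Every statement about sources has a mirror image for targets, with $\nabla_ys$ in place of $z$.

Nondegeneracy and uniform continuity of $\nabla^2_{xy}c$ give $\|y-y'\|\le C\|z(x,y)-z(x,y')\|$ whenever $\|y-y'\|\le1/C$. Cutting the unit cube into $O(1)$ pieces of this diameter shows that, for fixed $x$, only $O(1)$ centers of cells of side $r$ are mapped into any given cube of side $r$. A box $E$ that contains a ball of radius $r$ meets $O(\operatorname{vol}(E)/r^d)$ grid cubes of side $r$, since they all lie in $(1+\sqrt d)E$. For such a box,

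$$\#\{\text{cells }J\text{ of side }r:\ z(x,y_J)\in E\}\le C\operatorname{vol}(E)/r^d. \tag{1}$$

The first lemma is a variant of the bounding-box construction of Barequet and Har-Peled (2001).

**Lemma 1.** *Every convex body $K\subset\mathbb R^d$ contains a box $Q$ with $K-K\subset d2^d\,Q^\circ$. It can be found by $2d$ linear optimizations over $K$.*

*Proof.* For $l=1,\dots,d$, choose $v_l\ne0$ orthogonal to $e_1,\dots,e_{l-1}$. Let $p_l^\pm$ maximize $\pm v_l\cdot p$ over $K$, and put $e_l=p_l^+-p_l^-$. Since $v_l\cdot e_l>0$, the $e_l$ form a basis. The box $Q=\frac1d\sum_l[p_l^-,p_l^+]$ lies in $K$ by convexity.

Every $v\in K-K$, including each $e_k$, has $|v_l\cdot v|\le v_l\cdot e_l$. Writing $v=\sum_k\alpha_ke_k$ therefore gives $|\alpha_l|\le1+\sum_{k>l}|\alpha_k|$. Hence $|\alpha_l|\le2^{d-l}$, and $v\in d2^dQ^\circ$. ∎

Fix real numbers $\omega_j$ and a temperature $\sigma\in\{0,\varepsilon\}$. For a probability vector $\mu$ on the targets, define

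$$w_\mu(x)=\sum_j\mu_j\big(\omega_j+s(x,y_j)-\sigma\log\mu_j\big),\qquad \Phi=\max_\mu w_\mu,\qquad G_x(\mu)=\Phi(x)-w_\mu(x).$$

The gap $G_x$ is convex in $\mu$ and has minimum $0$. The gradient $z_\mu(x)=\nabla w_\mu(x)=\sum_j\mu_jz(x,y_j)$ is linear in $\mu$. For $t>0$, the *section* at $x$ and its difference body are the convex bodies

$$S_t(x)=\{z_\mu(x):G_x(\mu)\le t\}+\sqrt t\,\mathbb B,\qquad D_t(x)=S_t(x)-S_t(x).$$

**Lemma 2.** *The following hold with constants independent of $\omega$ and $\sigma$.*

*(a) $D_{\alpha t}(x)\subset\alpha D_t(x)$ for $\alpha\ge1$.*

*(b) If $S_t(x)$ meets $S_t(x')$, then $\|x-x'\|\le3\sqrt t$.*

*(c) Let $0<\theta\le1$. If $p\in S_t(x)$ and $p+\theta D_t(x')\subset S_t(x')$, then $D_t(x')\subset C_\theta D_t(x)$, and $|(x-x')\cdot v|\le C_\theta t$ for all $v\in D_t(x')$.*

*Proof.* (a) Let $G_x(\mu_0)=0$. The map $\mu\mapsto\mu_0+(\mu-\mu_0)/\alpha$ sends $\{G_x\le\alpha t\}$ into $\{G_x\le t\}$ and divides differences of gradients by $\alpha$. For the added ball, use $\sqrt\alpha\le\alpha$.

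(b) Put $u=x-x'$. There are $\mu,\mu'$ with $G_x(\mu)\le t$, $G_{x'}(\mu')\le t$ and $\|z_\mu(x)-z_{\mu'}(x')\|\le2\sqrt t$. Strong convexity of $w_\mu$ and $w_{\mu'}$ gives

$$\Phi(x')\ge\Phi(x)-t-z_\mu(x)\cdot u+\tfrac12\|u\|^2,\qquad \Phi(x)\ge\Phi(x')-t+z_{\mu'}(x')\cdot u+\tfrac12\|u\|^2 .$$

Their sum is at least as strong as $\|u\|^2\le2t+2\sqrt t\,\|u\|$, so $\|u\|\le3\sqrt t$.

(c) By (b), $\|u\|\le3\sqrt t$. Consider the affine function $\ell(q)=\Phi(x)-\Phi(x')-u\cdot q$. Taylor's formula at either endpoint gives, for every $\mu$,

$$G_x(\mu)-G_{x'}(\mu)=\ell(z_\mu(x'))+O(t)=\ell(z_\mu(x))+O(t). \tag{2}$$

Gaps are nonnegative, and $\ell$ changes by at most $3t$ over a distance $\sqrt t$. Thus $\ell\ge-Ct$ on $S_t(x')$ and $\ell\le Ct$ on $S_t(x)$. In particular $\ell(p)\le Ct$, while $\ell(p\pm\theta v)\ge-Ct$ for $v\in D_t(x')$. This gives $|u\cdot v|\le2Ct/\theta$.

It follows that $\ell\le C_\theta t$ on $S_t(x')\subset p+D_t(x')$. By (2), $G_{x'}(\mu)\le t$ implies $G_x(\mu)\le C_\theta t$. Since also $\|z_\mu(x)-z_\mu(x')\|\le C\sqrt t$, we obtain $S_t(x')\subset S_{C_\theta t}(x)$. Now apply (a). ∎

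### A.2 Grouping the Rows

Say that a box $Q$ *fits* $S_t(x)$ with constant $C_0$ if $Q\subset S_t(x)$ and $D_t(x)\subset C_0Q^\circ$.

**Lemma 3.** *Let $r$ be dyadic and $r^2\le t\le C_0r^2$. Suppose that each source $i$ has a box $Q_i$ that fits $S_t(x_i)$ with constant $C_0$. In time $\tilde O(n+r^{-d})$, the sources in each cell of side $r$ can be partitioned into groups $U$, each with a leader $x_U$ and a box $E_U$, so that for all $i\in U$,*

$$S_t(x_i)\subset E_U,\qquad |(x_i-x_U)\cdot v|\le Cr^2\ \ \text{for }v\in E_U^\circ,\qquad \sum_U\operatorname{vol}(E_U)\le C .$$

*The sum runs over the groups of all cells, and $C$ depends only on $d$, $c$ and $C_0$.*

*Proof.* Each $Q_i^\circ$ contains $(2r/C_0)\mathbb B$. After halving and slightly shifting the boxes, we may assume that their centers $o_i$ lie on a cubic lattice of mesh $r/(C_0\sqrt d)$. They still fit, with constant $2C_0$.

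Any $p\in\frac12Q_i$ satisfies $p+\frac1{4C_0}D_t(x_i)\subset S_t(x_i)$. So if $\frac12Q_i$ meets $\frac12Q_l$, Lemma 2(c) applies in both directions and gives

$$D_t(x_i)\subset C'Q_l^\circ,\qquad |(x_i-x_l)\cdot v|\le C't\ \ \text{for }v\in Q_l^\circ . \tag{3}$$

Process the sources of each cell in any order. If a leader $l$ of that cell has marked $o_i$, put $i$ in the group of $l$. Otherwise make $i$ a leader and let it mark all lattice points of $\frac12Q_i$. The group of $l$ receives the box $E_U=(1+C')Q_l$. The first two claims follow from (3) and $S_t(x_i)\subset o_i+D_t(x_i)$.

Let $\theta=1/(2+2C')$. Suppose that two leaders $l,i$ of one cell, with $l$ earlier, had $\theta Q_l\cap\theta Q_i\ne\emptyset$. Then (3) gives $Q_i^\circ\subset C'Q_l^\circ$, so $o_i\in\frac12Q_l$ was marked, a contradiction. Within a cell, the leaders' boxes $\theta Q_l$ are therefore disjoint. By Lemma 2(b), a point lies in such boxes from only $O(1)$ cells. All sections lie in a fixed bounded set, which proves the volume bound.

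A leader enumerates its lattice points by a graph search through the $O(\operatorname{vol}(Q_l)/r^d)$ lattice cubes that meet $\frac12Q_l$. The volume bound limits this work to $O(r^{-d})$ dictionary operations in total, and each source makes one lookup. ∎

For a group $U$ in the cell $I$, call a target cell $J$ of side $r$ *near* $U$ if $z(x_I,y_J)\in(1+C_1)E_U$. Because $r\mathbb B\subset E_U^\circ$, the definition of $C_1$ and (1) give three facts.

- **(N1)** If $i\in U$ and $z(x_i,y_j)\in E_U$, the cell of $y_j$ is near $U$.
- **(N2)** If $J$ is near $U$, then $z(I\times J)\subset(1+2C_1)E_U$.
- **(N3)** There are $O(r^{-d})$ pairs $(U,J)$ with $J$ near $U$.

### A.3 Proof of Proposition 1

**Slacks.** For the analysis, define

$$\varphi_i=-\max_j(\psi_j+s_{ij}),\qquad \bar\psi_j=-\max_i(\varphi_i+s_{ij}),\qquad \gamma_{ij}=-(\varphi_i+\bar\psi_j+s_{ij})\ge0 .$$

We have $\bar\psi_j\ge\psi_j$. Hence a pair that attains either maximum has $\gamma_{ij}=0$, and every row and column of $\gamma$ contains a zero. Moreover,

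$$\pi_i(j)\le e^{(\psi_j+s_{ij}+\varphi_i)/\varepsilon}\le e^{-\gamma_{ij}/\varepsilon}. \tag{4}$$

In this subsection the sections use $\sigma=0$ and $\omega=\bar\psi$, so that $G_{x_i}(\mu)=\sum_j\mu_j\gamma_{ij}$. The sections of the targets use $\omega=\varphi$ and involve the same slacks.

**Skeletons.** An *$r$-skeleton* partitions the sources in each cell $I$ of side $r$ into groups $U$. Each group has a leader $x_U$, a box $E_U=\zeta_U+E_U^\circ$ with $r\mathbb B\subset E_U^\circ$, and a list of target cells of side $r$. For a constant $C_*$ fixed below, we require the following.

- **(S1)** If $i\in U$ and $\gamma_{ij}\le r^2$, then $U$ lists the cell of $y_j$.
- **(S2)** $z(I\times J)\subset E_U$ for each listed $J$, and $|(x_i-x_U)\cdot v|\le C_*r^2$ for $i\in U$ and $v\in E_U^\circ$.
- **(S3)** The lists have total length at most $C_*r^{-d}$.

The skeleton also contains the mirror structure, with groups $V$ of targets. A pair $(i,j)$ is *covered* if the group of each point lists the cell of the other. By (S1), all pairs with $\gamma_{ij}\le r^2$ are covered, and no list is empty. For $r=1$, one group on each side and a fixed large box form a skeleton that covers every pair.

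**Step 1: from a skeleton to a network.** Cut each cell into subcells of side $r/k$. Write $E_U^\circ=A_U[-1,1]^d$. By (S2), the vectors $A_U^\top(x_i-x_U)$ lie in a cube of side $2C_*r^2$. Cut this cube into $k^d$ equal parts, and divide $U$ into subgroups $U'$ according to the part and the subcell.

Two points $x,x'$ of one part satisfy $|(x-x')\cdot v|=O(r^2/k)$ for $v\in E_U^\circ$, and hence $\|x-x'\|=O(r/k)$. Each part thus meets $O(1)$ subcells, and $U$ has $O(k^d)$ subgroups. Choose a point $x_{U'}$ in each subgroup, and do the same for the targets.

Let $(i,j)$ be covered, with $i\in U'\subset I'$ and $j\in V'\subset J'$ for subcells $I',J'$. Integrate $\nabla_xs$ from $x_{U'}$ to $x_i$ at $y=y_j$, and $\nabla_ys$ from $y_{V'}$ to $y_j$ at $x=x_{U'}$. By (S2), these gradients lie in $E_U$ and $E_V$, so

$$s_{ij}=\zeta_U\cdot(x_i-x_{U'})+s(x_{U'},y_{V'})+\zeta_V\cdot(y_j-y_{V'})+O(r^2/k).$$

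The bound on the mixed Hessian gives

$$s(x_{U'},y_{V'})=s(x_{U'},y_{J'})-s(x_{I'},y_{J'})+s(x_{I'},y_{V'})+O(r^2/k^2).$$

We place these terms on the following edges, where $U'\subset I'$ and $V'\subset J'$.

| Edge | Present when | Weight |
|---|---|---|
| $j\to V'$ | $j\in V'$ | $\zeta_V\cdot(y_j-y_{V'})$ |
| $V'\to(I',J')$ | $I'$ lies in a cell listed by $V$ | $s(x_{I'},y_{V'})$ |
| $(I',J')\to U'$ | $J'$ lies in a cell listed by $U$ | $s(x_{U'},y_{J'})-s(x_{I'},y_{J'})$ |
| $U'\to i$ | $i\in U'$ | $\zeta_U\cdot(x_i-x_{U'})$ |

A covered pair has exactly one path, of weight $s_{ij}+O(r^2/k)$, and an uncovered pair has none. By (S3), there are $n+m+O(k^{2d}r^{-d})$ edges. Subtracting the two quadratic terms on the outer edges converts $s$ to $-c$, although we keep $s$ in the rest of the appendix. Together with (4), this proves the proposition once the $r$-skeleton is available. Steps 2–4 pass from an $r$-skeleton to an $(r/2)$-skeleton.

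**Step 2: locating the pairs of small slack.** Choose a constant $k$, depending on $C_*$, for which the path error is at most $r^2/20$. Pairs of zero slack are covered. A max-plus pass with input $\psi$ therefore gives $\varphi$ to within $r^2/20$, and a reverse pass then gives $\bar\psi$ to within $2r^2/20$.

Run another forward pass with this approximation of $\bar\psi$. For each subgroup $U'$, *select* the subcells $J'$ whose edge into $U'$ delivers a value within $2r^2$ of the largest value delivered to $U'$. For every $i\in U'$, the deficit of $J'$ differs from

$$\min\{\gamma_{ij}:j\in J',\ (i,j)\text{ covered}\}$$

by at most $6r^2/20$, because row $i$ has a covered zero. So every subcell containing a target with $\gamma_{ij}\le r^2$ is selected, and every selected subcell contains a target with $\gamma_{ij}\le3r^2$.

Apply Lemma 1 to $\operatorname{conv}\{z(x_{I'},y_{J'}):J'\text{ selected}\}+C_1r\mathbb B$. Store the resulting box as $W_r(i)$ for all $i\in U'$. With $C_2=4C_1^2$,

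$$W_r(i)\subset S_{C_2r^2}(x_i),\qquad r\mathbb B\subset CW_r^\circ(i),\qquad z(x_i,y_j)-z(x_i,y_{j'})\in CW_r^\circ(i)\ \text{ if }\gamma_{ij},\gamma_{ij'}\le r^2. \tag{5}$$

The constants in (5) do not depend on $C_*$. The reverse pass gives the corresponding boxes for the targets.

**Step 3: recovering the section.** Fix $i$ and omit it from the notation. Earlier rounds have stored $W_q$ for every dyadic $q\ge r$. Let $o$ be the center of $W_r$, put $\theta_q=(r/q)^2$, and define

$$K=\operatorname{conv}\bigcup_{q\ge r}\big((1-\theta_q)\,o+\{\theta_qp:p\in W_q\}\big),\qquad t=4C_2r^2 .$$

First, $K\subset S_t$. By (5), $o$ is within $\sqrt{C_2}\,r$ of some $z_\mu$ with $G(\mu)\le C_2r^2$. Likewise, $p\in W_q$ is within $\sqrt{C_2}\,q$ of some $z_{\mu'}$ with $G(\mu')\le C_2q^2$. The mixture $(1-\theta_q)\mu+\theta_q\mu'$ has gap at most $2C_2r^2$, and its gradient is within $2\sqrt{C_2}\,r=\sqrt t$ of $(1-\theta_q)o+\theta_qp$.

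Second, $D_t\subset C(K-K)$. Note that $\theta_qW_q^\circ\subset K-K$ for each $q$. Fix $j_0$ with $\gamma_{ij_0}=0$. We claim that for every $j$,

$$z(x_i,y_j)-z(x_i,y_{j_0})\in C\,(1+\gamma_{ij}/r^2)\,(K-K). \tag{6}$$

If $\gamma_{ij}\le1$, apply (5) at the least dyadic $q\ge r$ with $q^2\ge\gamma_{ij}$, for which $1/\theta_q\le1+4\gamma_{ij}/r^2$. If $\gamma_{ij}>1$, the left side lies in $C\mathbb B\subset CW_1^\circ$, and $1/\theta_1\le\gamma_{ij}/r^2$. This proves (6). Averaging it against any $\mu$ with $\sum_j\mu_j\gamma_{ij}\le t$ gives $z_\mu-z(x_i,y_{j_0})\in C(K-K)$. Also $\sqrt t\,\mathbb B\subset CW_r^\circ\subset C(K-K)$, and the inclusion follows.

Lemma 1 applied to $K$ now gives a box that fits $S_t(x_i)$, with a constant independent of $r$ and $C_*$. This takes time $O(\log(2/r))$ per point.

**Step 4: the next skeleton.** Apply Lemma 3 to these boxes at scale $r/2$. A new group $U$ in the cell $I$ lists $J$ if $J$ is near $U$ and the parent of $J$ was listed by some group in the parent of $I$. Finally, enlarge each $E_U$ by the factor $1+2C_1$. Treat the targets in the same way.

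If $\gamma_{ij}\le(r/2)^2$, then $z(x_i,y_j)\in S_t(x_i)$, and the pair was covered at scale $r$. So (N1) gives (S1). Lemma 3 and (N2) give (S2), and (N3) gives (S3). None of the resulting constants depends on $C_*$. We fix $C_*$ above them and above the constant needed at $r=1$, which closes the induction.

To form the lists, bucket the $O(r^{-d})$ children $(I,J)$ of listed tiles by $I$ and by the grid cube of side $r$ containing $z(x_I,y_J)$. Each bucket holds $O(1)$ tiles. Each group inspects the buckets of its cell that meet its box, which takes $O(r^{-d})$ lookups in all. A round therefore costs $\tilde O(n+m+r^{-d})$, and summing over the scales completes the proof. ∎

### A.4 Proof of Proposition 2

Call $\sum_\ell\lambda_\ell M_\ell(e)$ the *load* of $e$. Loads never decrease, so a satisfied constraint stays satisfied. A tile that is not admitted has $M_\ell(e)<1/\lambda_\ell$. The loop for $\ell$ therefore ends by the time $\lambda_\ell\ge Z/\eta$. This takes $O(\log(2Z/\eta))$ doublings, each costing one scan of the support of $M_\ell$.

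Consider $\Psi=\sum_{e\in\mathcal A^*}\min\{\text{load}(e),2\}$, which lies between $0$ and $2|\mathcal A^*|$. Just before $\lambda_\ell$ is doubled, $M_\ell$ has mass greater than $2\eta/3$ on the tiles of $\mathcal A^*$ that are not admitted. Their loads are below $1$ before the doubling and below $2$ after it. An increase of $\lambda_\ell$ by $\Delta$ thus raises $\Psi$ by at least $2\eta\Delta/3$. At the end,

$$\sum_\ell\lambda_\ell\le\frac12+\frac{3|\mathcal A^*|}{\eta},\qquad |\mathcal A\setminus\mathcal A^*|\le\sum_{e\notin\mathcal A^*}\text{load}(e)\le\frac\eta3\sum_\ell\lambda_\ell\le|\mathcal A^*|+\frac\eta6 .$$

Both cardinalities are integers, so $|\mathcal A\setminus\mathcal A^*|\le|\mathcal A^*|$. ∎

### A.5 Proof of Theorem 1

**Existence of a mask with $O(T)$ tiles.** If $\varepsilon\log(2d/\delta)>1$, then $\rho\ge1/C$ and we keep all tiles. Otherwise let $r\ge h$ be the least dyadic length with $r^2\ge\varepsilon\log(2d/\delta)$, so that $r\le C\rho$. Use the sections with $\sigma=\varepsilon$, $\omega=\psi$ and $t=r^2$. For these, $G_{x_i}(\mu)=\varepsilon\,\mathrm{KL}(\mu\|\pi_i)$. Lemma 1 supplies fitting boxes, and Lemma 3 supplies groups with $S_t(x_i)\subset E_U$.

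We bound the mass outside $E_U$ by a conditioning argument (Csiszár, 1984). Let $H$ be the open halfspace beyond a facet of $E_U$, and let $i\in U$. Suppose that $\{j:z(x_i,y_j)\in H\}$ had $\pi_i$-mass at least $e^{-t/\varepsilon}$. Conditioning $\pi_i$ on this set would give a $\mu$ with $G_{x_i}(\mu)\le t$, and so $z_\mu(x_i)\in E_U$. But $z_\mu(x_i)\in H$ by convexity, a contradiction. Summing over the $2d$ facets,

$$\pi_i\{j:z(x_i,y_j)\notin E_U\}\le2d\,e^{-t/\varepsilon}\le\delta .$$

Keep the tiles $(I,J)$ of side $r$ for which $J$ is near some group in $I$. By (N1) they retain a $1-\delta$ fraction of each row, and by (N3) there are $O(r^{-d})$ of them. Add the corresponding tiles for the columns. Cutting each into $(r/h)^{2d}$ tiles of side $h$ gives $\mathrm{OPT}(\delta)=O(r^dh^{-2d})=O(T)$.

**Part (ii).** Now let $r$ and $k$ be as in Algorithm 1. Then $r^2\le4\varepsilon L$, $r^{-d}\le1+\varepsilon^{-d/2}$, $r\le C\sqrt L\,\rho$ and $k=O(L+r/h)$. The networks therefore have size and construction time

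$$\tilde O\big(n+m+r^{-d}+r^dh^{-2d}\big)=\tilde O\big(n+m+\varepsilon^{-d/2}+T\big).$$

Run a log-sum-exp pass at temperature $\varepsilon$ with input $\psi$. Each subcell lies in a single cell of side $h$. For a source subgroup $U'$, add the masses arriving from the subcells of each such target cell, and normalize. This is the vector $M_{U'}$.

Fix $i\in U'$. The weight of the last edge cancels in the normalization. On every set $\mathcal O$ of tiles, $M_{U'}$ therefore agrees to within a factor $e^{0.02}$ with $\pi_i$ conditioned on the covered pairs. The uncovered pairs have $\pi_i$-mass at most $me^{-L}\le\delta/100$. Writing $\pi_i(\mathcal O)$ for the fraction of row $i$ in $\mathcal O$, we get

$$M_{U'}(\mathcal O)\le1.03\,\pi_i(\mathcal O),\qquad \pi_i(\mathcal O)\le1.03\,M_{U'}(\mathcal O)+\delta/100,$$

and likewise for the columns. Apply Proposition 2 with $\eta=0.9\,\delta$. By the second inequality, the output omits at most $0.937\,\delta$ of each row and column. By the first, every $(\delta/4)$-mask omits at most $0.2575\,\delta\le\eta/3$ of each $M_\ell$, so it can serve as $\mathcal A^*$.

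**Part (i).** If $h^2\ge\varepsilon L$, build the $h$-skeletons for the rows and for the columns, and return their listed tiles. By (4) these form a $\delta$-mask. Its size is $O(h^{-d})=O(T)$, and the time is $\tilde O(n+m+h^{-d})$.

If $h^2<\varepsilon L$, then $\varepsilon^{-d/2}\le L^{d/2}h^{-d}=\tilde O(T)$, and we run Algorithm 1. Its output has at most $2\,\mathrm{OPT}(\delta/4)=O(T)$ tiles, because $\log(4/\delta)\le3\log(1/\delta)$.

**Part (iii).** Place one source and one target at the center of every cell. Let $y^*$ be the center of the unit cube, and put $F_i(y)=-A\|y-y^*\|^2-c(x_i,y)$. For a large constant $A$, we have $-C\,\mathrm{Id}\preceq\nabla^2F_i\preceq-\mathrm{Id}$, and the maximizer $y_i^*$ of $F_i$ lies within $1/4$ of $y^*$. Set

$$w_{ij}=e^{(F_i(y_j)-F_i(y_i^*))/\varepsilon},\qquad Z_i=\sum_jw_{ij},\qquad P_{ij}=\frac{w_{ij}}{nZ_i}.$$

Take $a$ and $b$ to be the marginals of $P$. Then $P$ has the form of Section 2.1 for suitable $f,g$, so it is the optimal entropic plan between them. Comparison with a Gaussian sum gives $Z_i\le C(1+\sqrt\varepsilon/h)^d$.

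Let $R=\beta\min\{1,\sqrt{\varepsilon\log(1/\delta)}\}$. Choose the constant $\beta\le1/4$ so small that $w_{ij}\ge\sqrt\delta$ whenever $\|y_j-y_i^*\|\le R$. If $R\le\sqrt d\,h$, then $T=O(h^{-d})$, and the claim holds because each row needs a tile.

Otherwise $\Omega((R/h)^d)$ targets lie within $R$ of $y_i^*$. For $\delta\le1/e$ we have $R\ge\max\{h,\beta\sqrt\varepsilon\}$, so this number is $\Omega(Z_i)$. Omitting half of these targets loses a fraction $\Omega(\sqrt\delta)$ of row $i$, which exceeds $\delta$ once $\delta\le\delta_0$. Each of the $h^{-d}$ rows therefore needs $\Omega((R/h)^d)$ tiles. Since $\rho\le h+R/\beta=O(R)$, the total is $\Omega(T)$. ∎

### A.6 Proof of Theorem 2

We treat the rows, since the columns are symmetric. Take $r$ as in Algorithm 1, so that the uncovered pairs hold at most a $\delta/100$ fraction of each row.

**Part (i).** Choose $k=O(L/\delta)$ so that the path error is at most $\varepsilon\delta/10$. One log-sum-exp pass then sums the covered entries of every row, each to within a factor $e^{\delta/10}$. Proposition 1 gives the running time.

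**Part (ii).** The function $s$ extends holomorphically to a complex neighbourhood of the cube. Take $k=O(L)$ with $k\ge k_0\max\{1,r^2/\varepsilon\}$, where the constant $k_0$ is large enough to keep all points used below well inside that neighbourhood. Write $\mathcal K=e^{s/\varepsilon}$.

We first describe one interpolation. Fix a real $y$, a real vector $\zeta$ and a real invertible affine map $x(u)=x_0+Au$. Suppose that

$$R(u)=s(x(u),y)-s(x_0,y)-\zeta\cdot Au$$

is $O(\varepsilon)$ on the complex polydisc $|u_l|\le2$. By Cauchy's estimates, $e^{R/\varepsilon}$ is within $O(2^{-p})$ on $[-1,1]^d$ of a polynomial of degree $p$ in each variable. It is also bounded there above and below by positive constants.

Let $\xi_\nu$ be the images under $x(\cdot)$ of the $(p+1)^d$ tensor Chebyshev nodes. Let $\ell_\nu$ be their Lagrange polynomials, whose Lebesgue constant is $O(p^d)$. For $x=x(u)$ with $u\in[-1,1]^d$, put $\alpha_\nu(x)=\ell_\nu(u)e^{\zeta\cdot(x-\xi_\nu)/\varepsilon}$, which does not depend on $y$. Interpolating $e^{R/\varepsilon}$ gives

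$$\Big|\mathcal K(x,y)-\sum_\nu\alpha_\nu(x)\mathcal K(\xi_\nu,y)\Big|\le Cp^d2^{-p}\mathcal K(x,y),\qquad \sum_\nu|\alpha_\nu(x)|\mathcal K(\xi_\nu,y)\le Cp^d\mathcal K(x,y). \tag{7}$$

For a covered pair $(i,j)$, we apply (7) three times, in the notation of Step 1 of Appendix A.3.

1. Interpolate at $x_i$ with $x_0=x_{U'}$, $A=(2C_*r^2/k)A_U^{-\top}$ and $\zeta=\zeta_U$. The box $x([-1,1]^d)$ contains $U'$, and $\|A\|=O(r/k)$. For $y$ within $O(r/k)$ of $y_j$, (S2) gives $z(x_0,y)-\zeta_U\in E_U^\circ+O(r/k)\mathbb B$. The linear part of $R$ is thus $O(r^2/k)$, and the remainder is $O(r^2/k^2)$. Both are $O(\varepsilon)$.

2. For each node $\xi_\nu$, interpolate $\mathcal K(\xi_\nu,\cdot)$ at $y_j$ by the mirror construction on $V'$. This is allowed because $\xi_\nu$ is within $O(r/k)$ of $x_i$. Call the nodes $\eta_\kappa$ and the coefficients $\beta_\kappa(y_j)$.

3. Interpolate $\mathcal K(\cdot,\eta_\kappa)$ at $\xi_\nu$, with $\zeta=z(x_{I'},y_{J'})$. Use a cube of side $O(r/k)$ about $x_{I'}$ that contains the nodes of all subgroups in $I'$. Here $R=O(r^2/k^2)$, because $\eta_\kappa$ is within $O(r/k)$ of $y_{J'}$. Call the nodes $\chi_\lambda$ and the coefficients $\alpha'_\lambda(\xi_\nu)$.

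Combining the three instances of (7),

$$\sum_{\nu,\lambda,\kappa}\alpha_\nu(x_i)\,\alpha'_\lambda(\xi_\nu)\,\mathcal K(\chi_\lambda,\eta_\kappa)\,\beta_\kappa(y_j)=\mathcal K(x_i,y_j)\big(1+O(p^{3d}2^{-p})\big).$$

Each of the four factors is determined by one edge of the path from $j$ to $i$. We therefore place a vector of length $(p+1)^d$ at each inner node and the corresponding matrix on each edge. With $p=O(\log(1/\delta))$, one pass sums the covered entries of every row, each with relative error at most $\delta/2$. The true entries are positive, so the sums have the same relative error. The time is $\tilde O(n+m+k^{2d}r^{-d})=\tilde O(n+m+\varepsilon^{-d/2})$.

**Part (iii).** Let $q$ be an integer, $\Gamma=\{1/q,\dots,q/q\}$ and $d'=\lfloor d/2\rfloor$. Take sources $\Gamma^{d'}\times\{0\}^{d-d'}$ and targets $\{0\}^{d'}\times\Gamma^{d-d'}$, with uniform weights, $f_i=\|x_i\|^2$ and $g_j=\|y_j\|^2$. Then $nm=q^d$, and the cost $\|x-y\|^2$ gives $P_{ij}=a_ib_j$.

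The open balls of radius $1/(2q)$ about the points $(x_i,y_j)\in\mathbb R^{2d}$ are disjoint. Each supports a smooth nonnegative bump of $C^2$ norm at most $1$ and central height $\beta/q^2$, for a constant $\beta>0$. Choose $q=\Theta((\varepsilon\log(1/\varepsilon))^{-1/2})$ with $\beta/q^2\ge\varepsilon\log(4m)$.

Subtracting the bump at $(x_i,y_j)$ from the cost raises the sum of row $i$ from $a_i$ to at least $4a_i$. No single answer has relative error at most $1/2$ for both values. On the unperturbed cost, the algorithm must therefore make an evaluation in each of the $q^d$ balls. ∎

## Appendix B. Proof of Proposition 3

**Minima of costs.** If $c=\min_{l\le N}c_l$, then $P_{ij}=\max_lP^{(l)}_{ij}$, where $P^{(l)}$ is the plan for $c_l$ at the same potentials. Take the union of $(\delta/N)$-masks for these plans. It omits at most $\sum_l(\delta/N)(P^{(l)}\mathbf 1)_i\le\delta(P\mathbf 1)_i$ from row $i$, and likewise for the columns. The periodic squared distance is the minimum of $\|x-y-e\|^2$ over $e\in\{-1,0,1\}^d$.

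**Power costs.** The case $p=2$ is Theorem 1, so let $p\ne1,2$. Call two cells of equal side *adjacent* if their closures meet. Keep the $O(h^{-d})$ adjacent pairs of side $h$. Every other point pair lies in exactly one pair of non-adjacent cells with adjacent parents, of some dyadic side $q\ge h$. There are $O(q^{-d})$ such cell pairs of side $q$, and each point takes part in $O(1)$ of them. Since they partition the remaining entries, $\delta$-masks for these submatrices combine into a $\delta$-mask for $P$.

Rescale one such pair to unit cubes. The cell side becomes $h/q$ and the regularization $\varepsilon/q^p$. The cost becomes one of the finitely many functions $\|x-y+e\|^p$ with $e\in\mathbb Z^d$ and $\|e\|_\infty\in\{2,3\}$. These are nondegenerate, because the Hessian of $\|v\|^p$ at $v\ne0$ has eigenvalues among $p\|v\|^{p-2}$ and $p(p-1)\|v\|^{p-2}$.

Put $\tau=\varepsilon\log(1/\delta)$. By Theorem 1(i), the pairs of side $q$ contribute

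$$O\Big(h^{-2d}\min\{q,\;h+\sqrt\tau\,q^{1-p/2}\}^d\Big)=O\Big(h^{-d}+h^{-2d}\min\{q,\;\sqrt\tau\,q^{1-p/2}\}^d\Big)$$

tiles. Summed over dyadic $q\in[h,1]$, the first terms give $O(h^{-d}\log(2/h))$. For $p<2$, the $d$-th powers of the minima are bounded by a geometric series with sum $O(\tau^{d/2})$. For $p>2$, they decay geometrically on both sides of $q=\tau^{1/p}$ and sum to $O(\tau^{d/p})$. The running times add in the same way, with $\tilde O(n+m)$ further work per scale. ∎
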